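# Which Graphs Admit an Efficient Near-Optimal Algorithm for Graphical Bilinear Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical bilinear bandit, agents on a graph choose arms, and every edge pays a bilinear reward governed by one unknown matrix. Existing efficient algorithms secure a fraction $\alpha\ge 1/2$ of the optimal reward. We determine when $\alpha$ can approach $1$, for every family of graphs with bounded, or merely uniformly integrable, degrees. Assuming that planted clique requires quasi-polynomial time, this is possible if and only if near-optimal joint arms can always be built from a bounded number of distinct arms. One partition of the agents, fixed before any reward is seen, then suffices and gives $\alpha$-regret $\tilde O(\sqrt T)$. On every bounded-degree family, the fraction of the reward lost by this method is optimal among efficient learners up to a logarithmic factor. The same proof shows that a class of bounded-degree structures has an approximation scheme for maximum homomorphism only if it is treewidth-pliable. This answers a question of Romero, Wrochna and Živný for such classes.

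## 1 Introduction

Consider an operator who tunes the antennas of a network, or the turbines of a wind farm, and whose payoff is a sum of interactions between neighboring devices. The *graphical bilinear bandit* of Rizk et al. (2021) models this task. The devices are the nodes of a known graph, each receives an arm at every round, and each edge returns a noisy bilinear function of the arms at its ends.

Since the best joint arm is NP-hard to compute, Rizk et al. (2022) compete with a fraction $\alpha$ of its reward. They split the agents once into two groups and learn one arm per group. This gives $\alpha=1$ on bipartite graphs and about $1/2$ on complete graphs. They ask how $\alpha$ behaves between these extremes, and suggest using $k$ groups to trade computation for reward. We study how far such a method can go on a given family of graphs, and whether any other efficient method can go further.

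**Contribution.** Section 2 attaches two numbers to a family $\mathcal C$ of graphs. The first, $\alpha_\infty(\mathcal C)$, is the fraction of the optimum that boundedly many distinct arms can guarantee. The second, $\alpha_{\rm eff}(\mathcal C)$, is the best fraction that efficient learners can guarantee. Section 3 shows that a fixed partition attains every $\alpha<\alpha_\infty(\mathcal C)$. Our main result, in Section 4, is the converse. Under the planted clique hypothesis stated there, every uniformly sparse family satisfies
$$\alpha_{\rm eff}(\mathcal C)=1\iff\alpha_\infty(\mathcal C)=1 .$$
For bounded degree, $1-\alpha_{\rm eff}$ and $1-\alpha_\infty$ agree up to a logarithmic factor. No closure property of the family is needed. Section 5 applies the criterion to concrete graphs.

**Related work.** Amin et al. (2011) give efficient bandit algorithms when the interaction graph has bounded treewidth. The offline version of our problem is weighted maximum graph homomorphism. Its approximability has been studied when the graph is unrestricted (Langberg et al., 2006; Raghavendra, 2008). Hardness proofs in that setting build their own graphs, so they do not apply to a prescribed family.

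For a prescribed family, *exact* optimization is understood. With a separate constraint on each edge, it is governed by treewidth (Grohe et al., 2001). With shared constraints, it is governed by the treewidth of a suitable core (Grohe, 2007; Carbonnel et al., 2018).

The closest work is that of Romero et al. (2021). They introduce *treewidth-pliability* and prove that it yields an approximation scheme for the optimal value. For graphs, our condition $\alpha_\infty=1$ is a reformulation of pliability, and Section 3 is a learning counterpart of their algorithmic result. They ask whether pliability is also necessary, and prove hardness for tournaments. DeHaan and Lee (2026) still cite necessity as a conjecture. We prove it for all bounded-degree classes, starting from the hard instances of Manurangsi et al. (2021).

## 2 Problem setting

Let $\mathcal G=(V,E)$ be a loopless graph with $n$ nodes and $m>0$ directed edges, where $(i,j)\in E$ implies $(j,i)\in E$. Let $\mathcal X\subset\mathbb R^d$ be a set of $K$ arms. At round $t$ the learner picks a joint arm $x_t\in\mathcal X^V$ and observes
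$$y_t^{(i,j)}=x_t^{(i)\top}\mathbf M_\star x_t^{(j)}+\xi_t^{(i,j)},\qquad (i,j)\in E .$$
The noises are independent, centered and $1$-sub-Gaussian. We assume $\|\mathbf M_\star\|_F\le1$, and $\|a\|_2\le1$ and $a^\top\mathbf M_\star a'\ge0$ for all $a,a'\in\mathcal X$.

Put $W(a,a')=\frac12(a^\top\mathbf M_\star a'+a'^\top\mathbf M_\star a)$. The expected reward of a joint arm is $f_W(x)=\sum_{(i,j)\in E}W(x^{(i)},x^{(j)})$, and its maximum is denoted by $\mathrm{OPT}$. The $\alpha$-regret is
$$R_\alpha(T)=\sum_{t=1}^T\big[\alpha\,\mathrm{OPT}-f_W(x_t)\big].$$
Up to scaling, every nonnegative symmetric matrix $W$ arises by taking for $\mathcal X$ a canonical basis.

**Using few arms.** Let $\mathrm{OPT}_k$ be the best reward of a joint arm that uses at most $k$ distinct arms. Define
$$\alpha_k(\mathcal G)=\inf_W\frac{\mathrm{OPT}_k}{\mathrm{OPT}},\qquad \alpha_\infty(\mathcal C)=\sup_k\ \inf_{\mathcal G\in\mathcal C}\alpha_k(\mathcal G),$$
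where $W$ ranges over nonzero nonnegative symmetric matrices of all sizes. Let $\mathrm{mc}(\mathcal G)\ge1/2$ be the largest fraction of edges in a cut, and let $\|W\|_\infty$ be the largest entry of $W$. Placing the best pair of arms on the two sides of a largest cut gives
$$m\|W\|_\infty\ \ge\ \mathrm{OPT}\ \ge\ \mathrm{OPT}_2\ \ge\ \mathrm{mc}(\mathcal G)\,m\|W\|_\infty\ \ge\ \tfrac m2\|W\|_\infty .\tag{1}$$

**Efficient learners.** Call $\alpha\in(0,1]$ *efficiently attainable* on $\mathcal C$ if there are $q,\tau>0$ with the following property. Every $\mathcal G\in\mathcal C$ has a randomized learner and a constant $C_{\mathcal G}$ such that, on all instances on $\mathcal G$,
$$\text{running time}\le C_{\mathcal G}(KdT)^q,\qquad \mathbb E R_\alpha(T)\le C_{\mathcal G}(Kd)^q\,T^{1-\tau}.$$
The time may also depend polynomially on the bit length of the data. Let $\alpha_{\rm eff}(\mathcal C)$ be the supremum of these $\alpha$. Only the exponents have to be uniform over the family. The learner may preprocess its graph at any cost, which makes our lower bound stronger.

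**Sparse families.** Let $\mathcal G_\Delta$ be obtained from $\mathcal G$ by deleting every edge that touches a node with more than $\Delta$ neighbors. Let $\mathrm{tail}(\Delta)$ be the supremum over $\mathcal G\in\mathcal C$ of the fraction of edges deleted. Borrowing a term from Dembo and Montanari (2010), we call $\mathcal C$ *uniformly sparse* if $\mathrm{tail}(\Delta)\to0$ as $\Delta\to\infty$. This includes bounded-degree families and typical sequences of random graphs of constant average degree.

## 3 Optimism over a fixed partition for Graphical Bilinear Bandits

In $\mathrm{OPT}_k$, the grouping of the agents may depend on the unknown matrix. Allowing more groups removes this dependence.

**Proposition 3.1.** *For all $k\ge2$ and $\epsilon>0$ there is $k'=k'(k,\epsilon)$ with the following property. Every graph $\mathcal G$ has a partition $\mathcal P$ into at most $k'$ parts, computable from $\mathcal G$ alone, such that for every $W$ some joint arm that is constant on each part has reward at least $(\alpha_k(\mathcal G)-\epsilon)\mathrm{OPT}$.*

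It remains to learn one arm per part, for which we use OFUL (Abbasi-Yadkori et al., 2011). Write $z^{(i,j)}(x)=\mathrm{vec}(x^{(i)}x^{(j)\top})$ and $Z(x)=\sum_{e\in E}z^e(x)$. Set $\Lambda=d^2\log(1+mT)$ and $\beta=1+\sqrt{\Lambda+2\log T}$.

> **Algorithm 1: OFUL over a fixed partition**
>
> Compute the partition $\mathcal P$ of Proposition 3.1. Set $\mathbf A_0=\mathbf I_{d^2}$ and $\hat\theta_0=0$. For $t=1,\dots,T$:
>
> 1. Among the joint arms constant on each part, play an $x_t$ maximizing $\langle Z(x),\hat\theta_{t-1}\rangle+\beta\|Z(x)\|_{\mathbf A_{t-1}^{-1}}$.
> 2. Set $\mathbf A_t=\mathbf A_{t-1}+\sum_e z^e(x_t)z^e(x_t)^\top$ and $\hat\theta_t=\mathbf A_t^{-1}\sum_{s\le t}\sum_e y_s^e\,z^e(x_s)$.

**Theorem 3.2.** *On any graph, with $\alpha=\alpha_k(\mathcal G)-\epsilon$, Algorithm 1 satisfies*
$$\mathbb E R_\alpha(T)\le2\beta\sqrt{2mT\Lambda}+2m\Lambda+m=\tilde O\big(d^2\sqrt{mT}+md^2\big).$$
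*Once $\mathcal P$ is computed, a round takes $K^{k'}\mathrm{poly}(n,d)$ operations. Hence $\alpha_{\rm eff}(\mathcal C)\ge\alpha_\infty(\mathcal C)$ for every family $\mathcal C$.*

The regret has the same order as in Rizk et al. (2022). The larger $\alpha$ costs only computation.

## 4 A lower bound for all efficient learners

Some complexity assumption is unavoidable. We use the Strongish Planted Clique Hypothesis of Manurangsi et al. (2021). They phrase it as excluding time $\nu^{o(\log\nu)}$. We take the form with a fixed constant in the exponent, as is customary for the Exponential Time Hypothesis.

**Hypothesis (SPCH).** *There are $\delta\in(0,1/2)$ and $\kappa>0$ such that no randomized algorithm with running time $O(\nu^{\kappa\log_2\nu})$ does both of the following for all large $\nu$: accept $G(\nu,1/2)$ with probability at most $1/3$, and accept $G(\nu,1/2)$ with a planted clique of size $\lceil\nu^\delta\rceil$ with probability at least $2/3$.*

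**Theorem 4.1.** *Assume SPCH, and let $\mathcal C$ be uniformly sparse. For all integers $\Delta,J\ge1$,*
$$\alpha_{\rm eff}(\mathcal C)^J-2\,\mathrm{tail}(\Delta)-\sqrt{2^{3-J}\log(\Delta+1)}\ \le\ \alpha_\infty(\mathcal C)\ \le\ \alpha_{\rm eff}(\mathcal C).$$

**Corollary 4.2.** *Assume SPCH.*

*(i) A uniformly sparse family has efficient learners for every $\alpha<1$ if and only if $\alpha_\infty(\mathcal C)=1$. In that case Algorithm 1 provides them.*

*(ii) If $\mathcal C$ has maximum degree $\Delta$ and $\epsilon_\star=1-\alpha_{\rm eff}(\mathcal C)>0$, then*
$$\epsilon_\star\ \le\ 1-\alpha_\infty(\mathcal C)\ \le\ \epsilon_\star\Big(5+\log_2\frac{\log(\Delta+1)}{\epsilon_\star^2}\Big).$$

So on sparse networks, whenever any efficient method approaches the optimum, the method of fixed groups proposed by Rizk et al. (2022) does so too, provided the groups are well chosen.

*What makes a shared matrix difficult?* A reduction would like to give each agent its own role in checking a hard instance. With a single matrix, an agent can always play an arm intended for another agent. The whole graph may fold onto a small part of itself, as a bipartite expander folds onto one edge. Exact optimization handles this by passing to the core. An approximate solution may also discard a constant fraction of the edges, after which the graph can fold in new ways.

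Our proof uses these foldings. We measure a folding by how many names each node must store so that the endpoint of a random walk of length $r$ is, with constant probability, known all along the walk. If $e^{ar}$ names suffice, we call $a$ the *rate*. From a folding of rate $a$ we build a bandit instance out of a planted clique instance. With a planted clique, the value of the folding is achievable. Without one, every joint arm describes a folding of rate about $a/2$. An efficient learner cannot tell the two cases apart, so some folding of rate about $a/2$ keeps nearly a fraction $\alpha$ of the value. After $J$ such steps the rate is small, and Cheeger's inequality splits the graph into pieces that each use few arms.

The argument extends to general valued constraints. The definitions are recalled in Appendix C.

**Theorem 4.3.** *Assume SPCH. Let $\mathcal A$ be a class of valued structures of bounded arity whose Gaifman graphs have bounded degree. Then $\text{Max-Hom}(\mathcal A,-)$ has a polynomial-time approximation scheme for the optimal value if and only if $\mathcal A$ is treewidth-pliable.*

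The "if" direction is Theorem 1.1 of Romero et al. (2021).

## 5 Examples - Influence of the graph on $\alpha$

A family is *hyperfinite* if, for every $\epsilon>0$, deleting at most an $\epsilon$ fraction of the edges leaves components whose size is bounded in terms of $\epsilon$. Grids and bounded-degree planar graphs are standard examples.

**Proposition 5.1.** *The values in Table 1 hold. Only the strict inequality $\alpha_{\rm eff}<1$ in the last row uses SPCH.*

| Family | Largest cut fraction | $\alpha_\infty$ | $\alpha_{\rm eff}$ |
|---|---|---|---|
| Bipartite | $1$ | $1$ | $1$ |
| Complete | tends to $1/2$ | $1$ | $1$ |
| 3-colorable, each edge in exactly one triangle | $2/3$ | $1$ | $1$ |
| Hyperfinite | varies | $1$ | $1$ |
| Uniformly sparse sequence with girth tending to $\infty$ | tends to $\mu<1$ | $\mu$ | in $[\mu,1)$ |

*Table 1: Attainable fractions of the optimum. The first four rows correspond to examples of Romero et al. (2021).*

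The complete graph has the weakest two-group guarantee, yet it is easy. Planar layouts with few neighbors per device are easy as well. By contrast, a sparse sequence of growing girth admits efficient near-optimal learning only if it is asymptotically bipartite.

## 6 Conclusion & discussions

Under SPCH, we characterized the sparse families of graphs on which graphical bilinear bandits can be learned efficiently and near-optimally, and showed that a fixed partition always suffices on them.

Several questions remain. We determine the optimal loss only up to a logarithmic factor, and do not know whether $\alpha_{\rm eff}=\alpha_\infty$. The lower bound does not cover families in which many edges touch nodes of unbounded degree. SPCH enters only through Lemma B.5, and it would be valuable to replace it by a worst-case assumption. Finally, our partition has many parts and is found by exhaustive search, so practical versions will need constructions adapted to the network.

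## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- K. Amin, M. Kearns, U. Syed. Graphical models for bandit problems. *UAI*, 2011.
- C. Carbonnel, M. Romero, S. Živný. The complexity of general-valued CSPs seen from the other side. *FOCS*, 2018.
- I. DeHaan, E. Lee. A PTAS for constraint satisfaction problems on interval graphs and bounded rank-width graphs. arXiv:2611.16966, 2026.
- A. Dembo, A. Montanari. Ising models on locally tree-like graphs. *Ann. Appl. Probab.*, 2010.
- M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 2007.
- M. Grohe, T. Schwentick, L. Segoufin. When is the evaluation of conjunctive queries tractable? *STOC*, 2001.
- H. Kesten. Full Banach mean values on countable groups. *Math. Scand.*, 1959.
- M. Langberg, Y. Rabani, C. Swamy. Approximation algorithms for graph homomorphism problems. *APPROX*, 2006.
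- P. Manurangsi, A. Rubinstein, T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. *ITCS*, 2021. arXiv:2011.05555.
- D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- G. Rizk, A. Thomas, I. Colin, R. Laraki, Y. Chevaleyre. Best arm identification in graphical bilinear bandits. *ICML*, 2021.
- G. Rizk, I. Colin, A. Thomas, R. Laraki, Y. Chevaleyre. An $\alpha$-no-regret algorithm for graphical bilinear bandits. *NeurIPS*, 2022.
- M. Romero, M. Wrochna, S. Živný. Treewidth-pliability and PTAS for Max-CSPs. *SODA*, 2021. arXiv:1911.03204.

## A Proof of Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* For $p:V\to[k]$, let $Q_p(s,s')$ be the fraction of edges $(i,j)$ with $p(i)=s$ and $p(j)=s'$. Divide $[0,1]^{k\times k}$ into at most $(1+2k^2/\epsilon)^{k^2}$ cells of side $\epsilon/(2k^2)$. For every cell containing some $Q_p$, choose one such $p$. Let $\mathcal P$ be the common refinement of the chosen partitions. Its size is bounded in terms of $k$ and $\epsilon$.

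A joint arm attaining $\mathrm{OPT}_k$ has the form $a\circ p$ with $a:[k]\to\mathcal X$. Let $p'$ be the map chosen in the cell of $Q_p$. Then $a\circ p'$ is constant on the parts of $\mathcal P$, and by (1),
$$f_W(a\circ p')\ge\mathrm{OPT}_k-\tfrac\epsilon2m\|W\|_\infty\ge(\alpha_k(\mathcal G)-\epsilon)\mathrm{OPT}.\qquad\blacksquare$$

*Proof of Theorem 3.2.* It suffices to bound the regret against the best joint arm constant on the parts. Let $\theta_\star=\mathrm{vec}(\mathbf M_\star)$. We have $\log\det\mathbf A_T\le\Lambda$. Theorem 2 of Abbasi-Yadkori et al. (2011), applied to the $mT$ edge observations, gives $\|\hat\theta_t-\theta_\star\|_{\mathbf A_t}\le\beta$ for all $t\le T$ with probability at least $1-1/T$. The complementary event contributes at most $m$ to the expected regret.

Put $u_t=\sum_e\|z^e(x_t)\|^2_{\mathbf A_{t-1}^{-1}}$. By optimism and Cauchy–Schwarz, round $t$ has regret at most $\min(m,2\beta\sqrt{mu_t})$. Since $\det\mathbf A_t\ge(1+u_t)\det\mathbf A_{t-1}$, we have $\sum_t\log(1+u_t)\le\Lambda$. Hence at most $2\Lambda$ rounds have $u_t>1$, and the other rounds satisfy $\sum u_t\le2\Lambda$. A second use of Cauchy–Schwarz gives the bound. Step 1 enumerates at most $K^{k'}$ joint arms. $\blacksquare$

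## B Proof of Theorem 4.1 and Corollary 4.2

### B.1 Foldings and tables

We now regard graphs as undirected, although sums over $E$ still count both directions. A *morphism* between graphs sends adjacent vertices to adjacent or equal vertices. Morphisms compose and do not increase distances. In maximum degree $\Delta$, a ball of radius $r$ has at most $(\Delta+1)^r$ vertices.

Fix $\mathcal G\in\mathcal C$, an integer $\Delta$, and a symmetric function $c:V\times V\to\mathbb Q_{\ge0}$. A *folding* $(F,\phi)$ consists of a spanning subgraph $F$ of $\mathcal G$ and a morphism $\phi:F\to\mathcal G_\Delta$. We call $\phi(v)$ the *name* of $v$, and set
$$\mathrm{val}(F,\phi)=\sum_{(i,j)\in E:\ ij\in F}c(\phi(i),\phi(j)).$$

A *weighted graph* is a nonempty finite graph with positive edge weights and no isolated vertex. Its *stationary walk* $X_0,X_1,\dots$ starts from the law $\pi$ proportional to weighted degree, and follows edges with probability proportional to their weights. This walk is reversible.

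Given sets $A(v)\subseteq V$, we say that a sequence $v_0,\dots,v_r$ is *carried* if $\phi(v_r)\in A(v_s)$ for all $0\le s\le r$.

**Definition B.1.** An *$(r,b,\eta)$-table* for $(F,\phi)$ is a family of sets $A(v)\subseteq V$, with $\phi(v)\in A(v)$ and $|A(v)|\le b$, that has the following property. For every weighted graph $Y$ and every morphism $\chi:Y\to F$, the stationary walk on $Y$ satisfies
$$\Pr\big[\chi(X_0),\dots,\chi(X_r)\text{ is carried}\big]\ge\eta .$$
The *rate* of the table is $(\log b)/r$.

Quantifying over all $Y$ and $\chi$ lets a table survive further folding and edge deletion. Taking for $A(v)$ the ball of radius $r$ in $\mathcal G_\Delta$ shows that
$$(\mathcal G_\Delta,\mathrm{id})\text{ has an }\big(r,(\Delta+1)^r,1\big)\text{-table for every }r\ge1.\tag{2}$$

### B.2 From a small rate to few arms

The first lemma follows the classical route from slowly escaping walks to sets with small boundary (Kesten, 1959).

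**Lemma B.2.** *Let $(F,\phi)$ have an $(r,b,\eta)$-table, and put $\gamma=\log(b/\eta)/r$. For any nonnegative weights $w$ on the edges of $F$, there is a partition of $V$ such that each part has at most $(\Delta+1)^r$ names, and the edges between parts carry at most a fraction $\sqrt{8\gamma}$ of the weight.*

*Proof.* We remove parts one at a time. Let $Y$ be the graph formed by the positive-weight edges of $F$ between the remaining vertices. If there is no such edge, make the remaining vertices singletons and stop. Otherwise, for each name $u$ let
$$S_u=\{v\in V(Y):\ u\in A(v),\ \mathrm{dist}_{\mathcal G_\Delta}(\phi(v),u)\le r\}.$$
Each $S_u$ has at most $(\Delta+1)^r$ names, and $\sum_u\pi(S_u)\le b$. A carried walk of length $r$ whose endpoint has name $u$ stays in $S_u$.

Let $\lambda_u$ be the spectral radius of the transition matrix of $Y$ restricted to $S_u$. This restriction is self-adjoint in $L^2(\pi)$. Applying Definition B.1 to the inclusion $Y\to F$ gives
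$$\eta\le\sum_u\Pr[X_0,\dots,X_r\in S_u]\le\sum_u\pi(S_u)\lambda_u^r\le b\max_u\lambda_u^r .$$
So some $\lambda=\lambda_u$ is at least $e^{-\gamma}$. By Perron–Frobenius it has a nonnegative eigenvector $g$, which we extend by zero outside $S_u$. Summing over the undirected edges of $Y$,
$$\sum_{ij}w_{ij}\big(g(i)\pm g(j)\big)^2=(1\pm\lambda)\sum_i\deg(i)g(i)^2,$$
where $\deg$ is weighted degree in $Y$. Cauchy–Schwarz and $1-\lambda^2\le2\gamma$ give
$$\sum_{ij}w_{ij}\,|g(i)^2-g(j)^2|\le\sqrt{2\gamma}\sum_i\deg(i)g(i)^2 .$$
Integrating over $s>0$ shows that some nonempty level set $S=\{g^2>s\}\subseteq S_u$ has boundary weight at most $\sqrt{2\gamma}\sum_{i\in S}\deg(i)$. This is at most $\sqrt{8\gamma}$ times the weight of the edges of $Y$ that touch $S$. Make $S$ a part and continue. Each edge is charged at most once. $\blacksquare$

The next lemma plays the role of the passage from bounded components to bounded size in Romero et al. (2021).

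**Lemma B.3.** *Suppose a joint arm takes at most $k_0$ values on each part of a partition of $V$, and earns reward $f$ on the edges inside the parts. Then $\mathrm{OPT}_k\ge f-\epsilon\,\mathrm{OPT}$ for $k=k_0\lceil1+2/\epsilon\rceil^{k_0^2}$.*

*Proof.* List the arms of each part as a tuple $(a_1,\dots,a_{k_0})$, with repetitions if needed. Its type is the matrix $(W(a_s,a_{s'}))_{s,s'}$, rounded down to multiples of $\epsilon\|W\|_\infty/2$. Choose one tuple of each type, and substitute it for all tuples of that type. At most $k$ arms remain. Each edge inside a part loses at most $\epsilon\|W\|_\infty/2$, and the other edges have nonnegative reward. Conclude by (1). $\blacksquare$

### B.3 Halving the rate

Let $(F,\phi)$ have an $(r,b,\eta)$-table $A$. Let $H$ be a graph on $N$ vertices, each colored by an element of $V$. We define a reward matrix $W_H$. As in the embeddings of Marx (2010), an arm stores several variables, and neighbors must agree on those they share.

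- An *arm* is a pair $(v,h)$. Here $v\in V$, and $h$ assigns to each $u\in A(v)$ a vertex of $H$ of color $u$. These vertices must form a clique.
- Arms $(v,h)$ and $(v',h')$ are *compatible* if $v$ and $v'$ are equal or adjacent in $F$, and $h=h'$ on $A(v)\cap A(v')$.
- The entry of $W_H$ is $c(\phi(v),\phi(v'))$ for compatible arms, and $0$ otherwise.

There are at most $nN^b$ arms. If $H$ has a clique $\{\bar h(u):u\in V\}$ with $\bar h(u)$ of color $u$, then agent $i$ can play $(i,\bar h|_{A(i)})$. In that case the optimum for $W_H$ satisfies
$$\mathrm{OPT}\ge\mathrm{val}(F,\phi).\tag{3}$$

Call $H$ *$D$-sparse* if every nonempty set of at most $n$ vertices contains a vertex with at most $D$ neighbors in that set. The next lemma is the main step.

**Lemma B.4.** *Let $H$ be $D$-sparse, and let $i\mapsto(\psi(i),h_i)$ be any joint arm. Let $F'$ be a spanning subgraph of $\mathcal G$, of maximum degree at most $\Delta'$, all of whose edges join agents with compatible arms. Put $\phi'=\phi\circ\psi$. Then $(F',\phi')$ is a folding, and for every integer $\ell\ge1$ it has a table with parameters*
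$$\Big(2\ell r,\ \ (\Delta'+1)^r(D+1)^\ell,\ \ \big(\tfrac{\eta}{8\ell}\big)^{2\ell}\Big).$$

*Proof.* Compatibility makes $\psi:F'\to F$ a morphism, so $(F',\phi')$ is a folding.

**The new table.** Since $\phi'(i)\in A(\psi(i))$, we may define the *token* of agent $i$ as $t(i)=h_i(\phi'(i))$. It is a vertex of $H$ of color $\phi'(i)$. There are at most $n$ tokens. By repeatedly removing one of smallest degree, we order them so that each has at most $D$ later neighbors among the tokens.

A *move* either stays at a token or goes to a later neighbor. Let $A'(i)$ be the set of colors of the tokens reachable in $\ell$ moves from some $t(j)$ with $\mathrm{dist}_{F'}(i,j)\le r$. Then $\phi'(i)\in A'(i)$ and $|A'(i)|\le(\Delta'+1)^r(D+1)^\ell$.

**An event on which the walk is carried.** Fix a weighted graph $Y$ and a morphism $\chi:Y\to F'$. Call a walk of length $r$ in $Y$ *good* if its image under $\psi\circ\chi$ is carried by $A$. Write $x\preceq x'$ if $t(\chi(x))$ equals or precedes $t(\chi(x'))$. This is a total preorder on $V(Y)$.

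Along a good walk from $v$ to $x$, every arm stores a vertex for the name $\phi'(\chi(x))$, and consecutive arms agree on it. Hence $t(\chi(x))$ belongs to the clique stored by agent $\chi(v)$. It follows that if two good walks start at the same vertex and end at $x\preceq x'$, then $t(\chi(x'))$ is one move from $t(\chi(x))$.

Run the stationary walk for $2\ell r$ steps. Put $x_j=X_{2jr}$ and $v_j=X_{(2j-1)r}$. Let $\mathcal B$ be the event that, for every $j=1,\dots,\ell$:

- the segment from $v_j$ backward to $x_{j-1}$ is good;
- the segment from $v_j$ forward to $x_j$ is good;
- $x_{j-1}\preceq x_j$.

On $\mathcal B$, the token $t(\chi(x_\ell))$ is reachable in $\ell$ moves from every $t(\chi(x_j))$. Every $\chi(X_s)$ is within distance $r$ of some $\chi(x_j)$ in $F'$. So $\phi'(\chi(x_\ell))\in A'(\chi(X_s))$ for all $s$, which means that the image of the whole walk is carried by $A'$.

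**The probability of this event.** Let
$$w(v,x)=\Pr[X_0=v,\ X_r=x,\ X_0,\dots,X_r\text{ is good}].$$
Definition B.1, applied to $\psi\circ\chi$, shows that $w$ has total mass at least $\eta$. By reversibility and the Markov property,
$$\Pr[\mathcal B]=\sum_{\substack{x_0\preceq\dots\preceq x_\ell\\ v_1,\dots,v_\ell}}\pi(x_0)\prod_{j=1}^\ell\frac{w(v_j,x_{j-1})}{\pi(x_{j-1})}\cdot\frac{w(v_j,x_j)}{\pi(v_j)}.\tag{4}$$

Put $\zeta=\eta/(8\ell)$, and let $\mathcal E_0$ be the set of all pairs $(v,x)$. Let $\mathcal E_{s+1}$ consist of the pairs $(v,x)\in\mathcal E_s$ such that
$$\sum_{x'\succeq x:\ (v,x')\in\mathcal E_s}w(v,x')\ge\zeta\pi(v)\qquad\text{and}\qquad\sum_{v':\ (v',x)\in\mathcal E_s}w(v',x)\ge\zeta\pi(x).\tag{5}$$
For fixed $v$, the pairs of $\mathcal E_s$ failing the first condition have mass at most $\zeta\pi(v)$, since all of them appear in the sum for a $\preceq$-least failing $x$. For fixed $x$, the pairs failing the second condition have mass at most $\zeta\pi(x)$. Each step therefore removes mass at most $2\zeta$, and $w(\mathcal E_{2\ell})\ge\eta/2\ge\zeta$.

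A term of (4) involves the $2\ell$ pairs
$$(v_1,x_0),\ (v_1,x_1),\ (v_2,x_1),\ \dots,\ (v_\ell,x_\ell).$$
Keep only the terms whose $s$-th pair lies in $\mathcal E_{2\ell+1-s}$ for every $s$. Sum over $x_\ell,v_\ell,x_{\ell-1},\dots,x_1$ in this order. By (5), each of these $2\ell-1$ sums contributes a factor of at least $\zeta$. The remaining sum over $(v_1,x_0)$ equals $w(\mathcal E_{2\ell})$. Hence $\Pr[\mathcal B]\ge\zeta^{2\ell}$. $\blacksquare$

When $D$ is a constant multiple of $b$, and $r$ and $\ell$ are large, the new rate is close to half the old one. The next step supplies such a $D$.

### B.4 The reduction from planted clique

**Lemma B.5** (Manurangsi et al., 2021, Lemmas 4 and 5). *Let $p\ge L\ge20$ be integers with $\nu^{0.99\delta}\ge Lp$, and let $N=\lceil10L\nu^{(1-\delta)p}\rceil$. The randomized graph product turns a $\nu$-vertex graph, in time $N^2\mathrm{poly}(\nu)$, into an $N$-vertex graph $H$ with the following properties.*

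*(a) If the input has a clique of size $\lceil\nu^\delta\rceil$, then $H$ has a clique of size $L$ with probability at least $0.9$.*

*(b) If the input is $G(\nu,1/2)$, then with probability at least $0.9$, every set of $s\le L$ vertices of $H$ spans at most $10^7s\log_2\nu/(p\delta^2)$ edges.*

**Proposition B.6.** *Assume SPCH, and let $0<\alpha'<\alpha_{\rm eff}(\mathcal C)$. There is $C\ge1$ such that the following holds for all $\mathcal G\in\mathcal C$ and all $c,\Delta,\Delta',\ell$. If a folding $(F,\phi)$ has an $(r,b,\eta)$-table, then some folding $(F',\phi')$ has a table with parameters*
$$\Big(2\ell r,\ \ (\Delta'+1)^r(Cb)^\ell,\ \ \big(\tfrac{\eta}{8\ell}\big)^{2\ell}\Big)\tag{6}$$
*and satisfies*
$$\mathrm{val}(F',\phi')\ge\alpha'\,\mathrm{val}(F,\phi)-\mathrm{tail}(\Delta')\,m\|c\|_\infty.\tag{7}$$

*Proof.* Fix an efficiently attainable $\alpha>\alpha'$, with exponents $q,\tau$. Let $q'\ge2$ be the exponent of the test below, which depends only on $q$ and $\tau$. Set
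$$C=1+\frac{4\cdot10^7q'}{\kappa\delta^2}.$$

Suppose the conclusion fails for some choice of the data, and put $f_0=\mathrm{val}(F,\phi)$. Then $f_0>0$, because an edgeless folding has a table with parameters (6), namely $A(v)=\{\phi(v)\}$. We hardwire $\mathcal G,c,F,\phi,A$ and the learner for $\mathcal G$ into an algorithm that contradicts SPCH. Constants hidden in $O(\cdot)$ may depend on these fixed data.

**The test.** Given a colored graph $H$, build $W_H$, and reject if it has no arm. Otherwise let $K$ be its number of arms. Simulate the learner without noise, with the canonical basis of $\mathbb R^K$ as arms and $\mathbf M_\star=W_H/(K\|c\|_\infty)$. Let $\bar f$ be the average of $f_{W_H}(x_t)$ over $T$ rounds. The regret bound gives
$$\mathbb E\bar f\ge\alpha\,\mathrm{OPT}-O(K^{2q+1}T^{-\tau}).$$
Choose $T=O(K^{(2q+1)/\tau})$ so that the error is at most $(\alpha-\alpha')f_0/2$.

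If $\mathrm{OPT}\ge f_0$, then $\mathbb E\bar f\ge\frac{\alpha+\alpha'}2\mathrm{OPT}$. Since $\bar f\le\mathrm{OPT}$, we then have $\bar f\ge\alpha'f_0$ with probability at least $(\alpha-\alpha')/2$. Repeat the simulation a constant number of times, and accept if some played joint arm has value at least $\alpha'f_0$.

This test accepts with probability at least $0.9$ when $\mathrm{OPT}\ge f_0$. It never accepts when $\mathrm{OPT}<\alpha'f_0$. As $K\le nN^b$, it takes time $O(N^{q'b})$ for some $q'\ge2$ depending only on $q$ and $\tau$.

**The input to the test.** Apply Lemma B.5 with
$$L=100n^2,\qquad p=\Big\lceil\frac{\kappa\log_2\nu}{2q'b}\Big\rceil .$$
Its conditions hold for large $\nu$. Color the vertices of $H$ independently and uniformly with elements of $V$, and run the test. Since $N=O(\nu^p)$, the total time is $\nu^{(\kappa/2)\log_2\nu+O(1)}=O(\nu^{\kappa\log_2\nu})$.

In the planted case, $H$ has an $L$-clique with probability at least $0.9$. That clique misses some color with probability at most $ne^{-L/n}<0.01$. By (3), the test accepts with probability greater than $2/3$.

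In the unplanted case, $H$ is $D$-sparse with probability at least $0.9$, where $D=4\cdot10^7q'b/(\kappa\delta^2)$. Note that $D+1\le Cb$. Take any joint arm, and let $F'$ consist of the edges of $\mathcal G_{\Delta'}$ whose ends play compatible arms. By Lemma B.4, the resulting folding has a table with parameters (6). By our supposition it violates (7). The joint arm therefore has value at most
$$\mathrm{val}(F',\phi')+\mathrm{tail}(\Delta')\,m\|c\|_\infty<\alpha'f_0 .$$
So the test accepts with probability at most $0.1$. This contradicts SPCH. $\blacksquare$

### B.5 End of the proof

*Proof of Theorem 4.1.* The right-hand inequality is Theorem 3.2. For the left-hand one, fix $\Delta$, $J$, $\epsilon>0$ and $0<\alpha'<\alpha_{\rm eff}(\mathcal C)$. Take $C$ from Proposition B.6, and choose in order:

1. $\Delta'$ with $2J\,\mathrm{tail}(\Delta')\le\epsilon$, which is possible by uniform sparsity;
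2. $\ell$ with $\log(\Delta'+1)/\ell\le\epsilon$;
3. the numbers $\eta_0=1$ and $\eta_{j+1}=(\eta_j/(8\ell))^{2\ell}$;
4. an integer $r_0\ge1$ with $\log(C/\eta_J)/r_0\le\epsilon$.

Put $b_0=(\Delta+1)^{r_0}$, $r_{j+1}=2\ell r_j$ and $b_{j+1}=(\Delta'+1)^{r_j}(Cb_j)^\ell$. The rates $a_j=(\log b_j)/r_j$ satisfy
$$a_{j+1}=\frac{a_j}2+\frac{\log(\Delta'+1)}{2\ell}+\frac{\log C}{2r_j}.$$
Summing the geometric series gives
$$\gamma:=\frac{\log(b_J/\eta_J)}{r_J}\le2^{-J}\log(\Delta+1)+2\epsilon .\tag{8}$$
None of these numbers depends on a particular graph or reward matrix.

Now take $\mathcal G\in\mathcal C$ and a nonzero rational $W$, with optimal joint arm $x_\star$. Set $c(u,u')=W(x_\star^{(u)},x_\star^{(u')})$. By (1), $m\|c\|_\infty\le2\,\mathrm{OPT}$. The value of a folding $(F,\phi)$ is the reward that the joint arm $x_\star\circ\phi$ earns on $F$, so it never exceeds $\mathrm{OPT}$.

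The folding $(\mathcal G_\Delta,\mathrm{id})$ has value at least $(1-2\,\mathrm{tail}(\Delta))\mathrm{OPT}$. By (2), it has an $(r_0,b_0,1)$-table. Applying Proposition B.6 $J$ times gives a folding $(F,\phi)$ with an $(r_J,b_J,\eta_J)$-table and
$$\mathrm{val}(F,\phi)\ge\big(\alpha'^J-2\,\mathrm{tail}(\Delta)-\epsilon\big)\mathrm{OPT}.$$

Apply Lemma B.2 with weights $c(\phi(i),\phi(j))$. The joint arm $x_\star\circ\phi$ takes at most $k_0=(\Delta+1)^{r_J}$ values on each part, and the edges of $F$ between parts carry value at most $\sqrt{8\gamma}\,\mathrm{OPT}$. Lemma B.3 yields
$$\mathrm{OPT}_k\ge\big(\alpha'^J-2\,\mathrm{tail}(\Delta)-\sqrt{8\gamma}-2\epsilon\big)\mathrm{OPT},$$
with $k$ independent of $\mathcal G$ and $W$. By continuity the inequality also holds for real $W$, so the bracket is a lower bound on $\alpha_\infty(\mathcal C)$. Use (8), and let $\epsilon\to0$ and $\alpha'\to\alpha_{\rm eff}(\mathcal C)$. $\blacksquare$

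*Proof of Corollary 4.2.* If $\alpha_{\rm eff}=1$, letting $J\to\infty$ and then $\Delta\to\infty$ gives $\alpha_\infty=1$. The converse is Theorem 3.2. This proves (i).

For (ii), we have $\mathrm{tail}(\Delta)=0$. Take $J=\lceil\log_2(8\log(\Delta+1)/\epsilon_\star^2)\rceil$. The square root in Theorem 4.1 is then at most $\epsilon_\star$, and $1-\alpha_{\rm eff}^J\le J\epsilon_\star$. Hence $1-\alpha_\infty\le(J+1)\epsilon_\star$. $\blacksquare$

## C Proof of Theorem 4.3

A *valued structure* $\mathbb A$ on a finite domain $V$ assigns a nonnegative rational weight $g^{\mathbb A}(\mathbf v)$ to each symbol $g$ of a finite signature and each tuple $\mathbf v$ of the corresponding arity. Its *Gaifman graph* joins distinct elements that occur together in a tuple of positive weight. For a target $\mathbb C$ over the same signature,
$$\mathrm{opt}(\mathbb A,\mathbb C)=\max_x\sum_{g,\mathbf v}g^{\mathbb A}(\mathbf v)\,g^{\mathbb C}(x(\mathbf v)),$$
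where $x$ ranges over maps between the domains. The problem $\text{Max-Hom}(\mathcal A,-)$ asks for this value when $\mathbb A\in\mathcal A$. The class is *treewidth-pliable* if for every $\epsilon>0$ there is $k$ such that each $\mathbb A\in\mathcal A$ has a structure $\mathbb B$ of treewidth at most $k$ whose optimum is within a factor $e^{\epsilon}$ of that of $\mathbb A$ on every target.

*Proof of necessity.* Suppose an approximation scheme exists. Let $\mathbb A\in\mathcal A$ have Gaifman graph $\mathcal G$, and let $\Delta=\Delta'$ be the degree bound of the class. In place of $c$, fix any target $\mathbb C$ with domain $V$. Say that a tuple *survives* in $F$ if its distinct entries are pairwise adjacent in $F$, and put
$$\mathrm{val}(F,\phi)=\sum_{g,\ \mathbf v\text{ surviving in }F}g^{\mathbb A}(\mathbf v)\,g^{\mathbb C}(\phi(\mathbf v)).$$

**Halving the rate.** Replace $W_H$ by a target whose domain is the set of arms of Appendix B.3. A tuple of arms $((v_s,h_s))_s$ has weight $g^{\mathbb C}((\phi(v_s))_s)$ if its arms are pairwise compatible, and $0$ otherwise.

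Inequality (3) still holds. The value of any map into this target is exactly $\mathrm{val}(F',\phi\circ\psi)$, where $F'$ consists of the edges of $\mathcal G$ with compatible ends. Lemma B.4 does not involve values and applies as stated. Since the arity is bounded, the approximation scheme performs the test of Proposition B.6 in time $O(N^{q'b})$, with $q'$ independent of $\mathbb A$. That proposition therefore holds for every $\alpha'<1$, with no tail term in (7).

Iterating as in Appendix B.5 gives a folding of value at least $\alpha'^J\mathrm{val}(\mathcal G,\mathrm{id})$, with a table satisfying (8).

**Cutting.** Give each edge of this folding the total value of the surviving tuples that contain both its ends. The total edge weight is at most $(\Delta+1)^2$ times the value. Deleting the edges between the parts of Lemma B.2 therefore loses at most a fraction $(\Delta+1)^2\sqrt{8\gamma}$ of the value.

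Fix a rational $\epsilon_0>0$. Choose $J$ large and the $\epsilon$ in (8) small, and then $\alpha'$ close to $1$. We obtain $k_0$, independent of $\mathbb A$ and $\mathbb C$, such that some folding with at most $k_0$ names per connected component has value at least $(1-\epsilon_0)\mathrm{val}(\mathcal G,\mathrm{id})$.

**Averaging.** There are finitely many such foldings, and all values are linear in the weights of $\mathbb C$. By linear programming duality, there is a rational distribution $\omega$ on them such that
$$\mathbb E_\omega\,\mathrm{val}(F,\phi)\ge(1-\epsilon_0)\,\mathrm{val}(\mathcal G,\mathrm{id})\qquad\text{for every target with domain }V.\tag{9}$$
For each folding, keep the surviving tuples of $\mathbb A$ and identify elements that have the same component and the same name, adding the weights of merged tuples. Scale the resulting structure by $\omega(F,\phi)$. Let $\mathbb B$ be the disjoint union of these structures. Its components have at most $k_0$ elements, so its treewidth is less than $k_0$.

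Let $\mathbb C'$ be any target. A map from one of the quotients lifts to a map from $\mathbb A$, so $\mathrm{opt}(\mathbb B,\mathbb C')\le\mathrm{opt}(\mathbb A,\mathbb C')$. Conversely, let $x_\star$ be an optimal map from $\mathbb A$ to $\mathbb C'$. Send each element of $\mathbb B$ with name $u$ to $x_\star(u)$, and apply (9) to the target $g^{\mathbb C}=g^{\mathbb C'}\circ x_\star$. This gives $\mathrm{opt}(\mathbb B,\mathbb C')\ge(1-\epsilon_0)\,\mathrm{opt}(\mathbb A,\mathbb C')$. Hence $\mathcal A$ is treewidth-pliable. $\blacksquare$

## D Proof of Proposition 5.1

By Theorem 3.2 and Corollary 4.2, it suffices to compute $\alpha_\infty$.

*Bipartite graphs.* Inequality (1) gives $\alpha_2=1$.

*Complete graphs.* If $k\ge n$, then $\alpha_k=1$. Otherwise sample $k$ distinct agents, and let every agent copy the optimal arm of a uniformly chosen one of them. The two ends of an edge copy different agents with probability $1-1/k$, and the edge then earns $\mathrm{OPT}/m$ in expectation. So $\alpha_k\ge1-1/k$.

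*Triangles.* The reward is a sum over edge-disjoint triangles. A proper 3-coloring places the best triple of arms on all of them, so $\alpha_3=1$.

*Hyperfinite families.* By (1), deleting an $\epsilon$ fraction of the edges costs an optimal joint arm at most $2\epsilon\,\mathrm{OPT}$. Lemma B.3, applied to the remaining components, gives $\alpha_k\ge1-3\epsilon$ for some $k$ independent of the graph.

*Large girth.* Let $2\le k<\mathrm{girth}(\mathcal G)$, and take for $W$ the adjacency matrix of $\mathcal G$. Then $\mathrm{OPT}=m$. Any $k$ arms induce a forest, so the edges rewarded by a joint arm using only these arms form a bipartite graph. Together with (1), this gives $\alpha_k(\mathcal G)=\mathrm{mc}(\mathcal G)$, and hence $\alpha_\infty\le\mu$. Conversely, any finite initial segment of the sequence has $\alpha_k=1$ for large $k$, and all later graphs satisfy $\alpha_k\ge\mathrm{mc}$. So $\alpha_\infty=\mu$. $\blacksquare$
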